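# How the Last Token Decides Which Causal Graph a Transformer Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nichani, Damian and Lee proved that gradient descent on a two-layer transformer recovers a latent causal graph, and explained this by mutual information. Their task redraws the last token of each sequence uniformly. We show that this step is essential. Under ordinary next-token prediction, the same algorithm can attend to siblings, or to cousins of any prescribed degree, instead of parents. Its excess loss then stays bounded away from zero. The priors responsible satisfy all the original assumptions, and any ratio above two between token frequencies is enough for failure. For chains with maximal correlation at most one half, we find the exact critical ratio. We also identify a second mechanism that repairs the error: the gradient along the true edges measures the current $\chi^2$ prediction error. As a result, clipped gradient descent on both layers reaches vanishing excess loss from an arbitrary first layer, on every bounded-degree tree and with no symmetry assumption on the prior.

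## 1 Introduction

To predict from context, a transformer must learn which positions of a sequence depend on which others. An induction head [2] does this for Markov chains. Its first layer links each position to the previous one, and its second layer uses these links to find earlier continuations of the current token.

Nichani, Damian and Lee [1] extended this picture to a latent forest, in which each token is drawn given its parent. They showed that the gradient of the first layer on a true edge is a $\chi^2$-mutual information. The data processing inequality then places the parent above all other positions, so training imitates the Chow–Liu algorithm [9].

One token in their task is treated differently from the rest. The last token, which serves as the *query*, is drawn uniformly from the vocabulary. In next-token prediction it would follow the data, and frequent tokens would be queried more often. This looks like a small change, since it affects neither the context nor the rule being predicted. It leads to our question:

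> **Does the graph that a transformer learns depend on the law of the last token?**

### 1.1 Our Contributions

- We show that training the first layer selects positions by a query-weighted score, which need not rank them as mutual information does (Theorem 1).
- Without resampling, every sibling or cousin relation has the top score for some prior satisfying the assumptions of [1] (Theorem 2). Training the second layer afterwards leaves a constant excess loss (Theorem 4).
- The parent still wins on paths, for reversible chains, and when the query law is sufficiently balanced (Theorem 3). Our balance condition is sharp when the maximal correlation is at most $1/2$.
- If both layers keep training with clipped weights, the excess loss vanishes in polynomially many steps, even from a wrong graph (Theorem 5).

### 1.2 Related Work

**Learning causal structure.** The task, the reduced model and the stage-wise algorithm are from [1], as is the matrix $B_\pi$ used below. Cheng et al. [7] treat graphs with several parents by training directly on an information-based objective.

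**Induction heads on chains.** Edelman et al. [4], Ekbote et al. [5] and Gibson et al. [6] study how induction heads form on Markov chains. Closest to our question, Chen et al. [3] remove the uniform resampling for $n$-gram chains, using a different architecture. They obtain a frequency-weighted $\chi^2$-mutual information, which for a single parent equals our score of the true edge. First-order chains have no siblings, and Theorem 3 shows that the failure found here cannot occur on them.

**Landscapes and tools.** Varre et al. [8] show that lower-order $n$-gram estimators are near-stationary points of the loss. Theorem 5 concerns escape from a poor attention pattern in the single-parent setting. Its proof adapts a second-moment argument of Chatterjee [11]. Keeping softmax probabilities away from zero, so that small gradients imply near-optimality, is familiar from policy gradient methods [12]. Our threshold comes from the Kantorovich inequality [10].

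## 2 Setup

### 2.1 Transformer Architecture

We use the reduced two-layer model of [1]. On input $s_{1:T}\in[S]^T$, it computes

$$a_i=\operatorname{softmax}(A_i),\qquad \ell_i=\sum_j a_{ij}A^{(2)}_{s_T,s_j},\qquad v=\operatorname{softmax}(\ell),\qquad f(u)=\sum_{i=1}^T v_i\mathbf 1(s_i=u).$$

The first softmax runs over the positions *visible* from $i$. These are $j\le i$ under the *inclusive mask* of [1], and $j<i$ under the *strict mask*. The models of [3, 7] also exclude $j=i$. Position 1 attends to itself under both masks.

We take $A^{(2)}=\beta I$ except in Theorem 4. The second layer in [1] has this form throughout training, up to an additive constant that does not affect $f$.

### 2.2 Problem Setup: Causal Structure with a General Query

Let $\mathcal G$ be a forest on $[T]$ with root set $\mathcal R$. Each other position $i$ has a parent $p(i)<i$. Write $d(i,j)$ for the undirected graph distance, which is infinite across trees.

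**Task 1.** Draw a transition matrix $\pi$ from a prior, and let $\mu=\mu_\pi$ be its stationary law. For $i<T$, draw $s_i\sim\mu$ at a root and $s_i\sim\pi(\cdot\mid s_{p(i)})$ elsewhere. Generate the query in one of two ways.

- *Natural query:* $s_T$ follows the same rule as the other tokens. We put $q_\pi=\mu_\pi$.
- *Resampled query:* $T$ is a root, and $s_T$ is drawn from a given law $q_\pi$.

The target has law $\pi(\cdot\mid s_T)$. The task in [1] is the resampled one with $q_\pi$ uniform.

**Assumption 1.** Each position has at most $\Delta$ children. Almost surely, all entries of $\pi$ and $q_\pi$ are at least $\gamma>0$. With positive probability, the rows of $\pi$ are not all equal.

The prior, the query law and $\Delta$ are fixed as $T\to\infty$, and implied constants may depend on them. With $\epsilon=T^{-1/2}$, the population loss and its benchmark are

$$L=-\mathbb E\sum_u\pi(u\mid s_T)\log(f(u)+\epsilon),\qquad L^*=-\mathbb E\sum_u\pi(u\mid s_T)\log\pi(u\mid s_T).$$

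Call a prior *standard* if it satisfies Assumption 1 of [1]. This means that its entries are bounded below, $\sum_s\|\pi(\cdot\mid s)-\mu\|_2^2$ is bounded below, its law is invariant under relabeling the tokens, and $\mathbb E\pi=\mathbf 1\mathbf 1^\top/S$.

## 3 What does the Transformer Learn?

### 3.1 The Score

Suppose $j\le i$ lie in the same tree. We say that $j$ has *type* $(k,l)$ relative to $i$ if their closest common ancestor is $k$ steps above $j$ and $l$ steps above $i$. The parent has type $(0,1)$, a sibling has type $(1,1)$, and a first cousin has type $(2,2)$. If $j<i$, then $l\ge1$.

Define

$$B_{su}=\sqrt{\frac{\mu(s)}{\mu(u)}}\,\big(\pi(u\mid s)-\mu(u)\big),\qquad Q=\operatorname{diag}(q_\pi),\qquad \lambda=\|B\|_2,\qquad \kappa=\frac{\max_s q_\pi(s)}{\min_s q_\pi(s)}.$$

Thus $\lambda$ is the maximal correlation between a parent and its child, and $\kappa$ measures the imbalance of the query. The *score* of a type is

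$$g(k,l)=\mathbb E_\pi\, g_\pi(k,l),\qquad g_\pi(k,l)=\big\langle QB,\,(B^\top)^kB^l\big\rangle_F. \tag{1}$$

Let $g_{ij}$ be the score of the type of $j$ relative to $i$, with $g_{ij}=0$ across trees. A type with $l\ge1$ is *dominant* if its score is positive and exceeds the supremum of the scores of all other types with $l\geq 1$.

### 3.2 Construction

A four-state chain shows how a sibling can win. A state consists of a uniform sign $\xi\in\{\pm1\}$ and an independent class $b\in\{0,1\}$. Call their joint law $\nu$. For positive numbers $x_b,y_b$ with every $x_by_{b'}<1$, let

$$\pi(\xi',b'\mid\xi,b)=\nu(\xi',b')\,(1+\xi\xi'x_by_{b'}). \tag{2}$$

Here $x_b$ measures how strongly a token passes on its sign, and $y_b$ how strongly it reflects its parent's sign.

Suppose that the commonly queried class has small $x$ and large $y$, and let $s$ belong to it. The children of an occurrence of $s$ are slightly biased toward its sign. Its siblings are much more biased in the same direction. At initialization the model predicts roughly $\mu$, so the gradient favors the larger bias, although that bias overshoots the target.

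In Appendix C we realize any positive query weights, to arbitrary accuracy, with a natural query. It suffices to split each state into a suitable number of synonyms.

## 4 Main Results

### 4.1 Training Algorithm

**Algorithm 1** ([1]). Initialize $A=0$ and $\beta=\beta_0>0$. In Stage 1, take $\tau$ steps $A\leftarrow A-\eta\nabla_AL$. In Stage 2, freeze $A$ and train $A^{(2)}$.

We assume $\eta\beta_0\le1$. A statement holds *after Stage 1* if it holds for all but $O(T^4\log T/(\eta\beta_0))$ values of $\tau\in\mathbb N$. In particular, it then holds for every sufficiently large $\tau$.

### 4.2 Main Theorems

**Theorem 1 (Stage 1 follows the score).** For every $\Gamma>0$ there are constants $\bar\beta,D>0$ such that the following holds under either mask, for $\beta_0\le\bar\beta$ and large $T$. Take any collection of positions $i$ with $d(i,T)\ge D$. For each, let $C_i$ be a nonempty set of visible positions whose scores exceed those of all other visible positions by at least $\Gamma$. Then, after Stage 1, all these positions satisfy

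$$\sum_{j\in C_i}a_{ij}\ge1-\frac1T.$$

The distance condition excludes $O(1)$ positions, and only $T$ itself when $T$ is a root.

**Theorem 2 (Learning the wrong graph).** Consider natural queries. For each of the following statements there is a standard prior with $g(0,0)=0$ that satisfies it.

1. Given $\kappa_0>2$: the sibling type is dominant and $\kappa\le\kappa_0$.
2. Given $\lambda_0\le1/2$ and $\kappa_0\ge1$ with $\lambda_0(1+\kappa_0)>2\sqrt{\kappa_0}$: the sibling type is dominant, $\lambda=\lambda_0$ and $\kappa\le\kappa_0$.
3. Given $k,l\ge1$: the type $(k,l)$ is dominant.

Since $g(0,0)=0$, Theorem 1 applies under either mask, with $C_i$ the set of earlier positions of the dominant type.

For example, take the type $(k,k)$ and a forest of deep complete $m$-ary trees, each listed breadth first, followed by an isolated position $T$. A fraction $1-1/m-o(1)$ of the positions have an earlier relative of this type. They learn to attend at graph distance $2k$, and give their parents weight at most $1/T$. If the last token is instead drawn uniformly and there are enough trees, Theorem 1 of [1] recovers every edge. The first $T-1$ tokens have the same law in the two experiments.

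**Theorem 3 (When the parent wins).** For every query law, $g(0,1)>0$ and $g(0,1)>\sup_{l\ge2}g(0,l)$. The parent type is dominant if, almost surely, at least one of the following holds:

1. $B$ is normal, as it is for a reversible chain;
2. $\lambda(1+\kappa)<2\sqrt\kappa$;
3. $\kappa<3/2$.

Under the strict mask, Stage 1 therefore recovers every union of paths, and it recovers every forest under these conditions. In both cases we except the $O(1)$ positions excluded in Theorem 1.

Let $\kappa^*(\lambda_0)$ be the supremum of the $\kappa_0$ such that, with natural queries, the parent is dominant for every prior satisfying $\lambda\le\lambda_0$ and $\kappa\le\kappa_0$. Theorems 2 and 3 give the following.

**Corollary 1 (Critical imbalance).** For $0<\lambda_0\le1/2$,

$$\kappa^*(\lambda_0)=\left(\frac{1+\sqrt{1-\lambda_0^2}}{\lambda_0}\right)^2.$$

Moreover, $3/2\le\inf_{\lambda_0<1}\kappa^*(\lambda_0)\le2$.

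We do not determine the last infimum exactly. The next result shows that the wrong graph also harms prediction.

**Theorem 4 (Stage 2 cannot compensate).** Take natural queries, either mask, and a prior constructed in Theorem 2. Suppose that $|\mathcal R|\le\sqrt T$ and that a fixed positive fraction of positions have an earlier relative of the dominant type. There is $c>0$ such that, for small $\beta_0$ and large $T$, after Stage 1,

$$L-L^*\ge c\qquad\text{for every }A^{(2)}\in[-\sqrt T,\sqrt T]^{S\times S}.$$

For comparison, the trained second layer in [1] has entries $O(\log T)$.

## 5 Proof Sketch

### 5.1 Stage 1: Ranking the Positions

For small $\beta$, the output is close to $\mu$, and each row of $A$ approximately performs softmax ascent on the scores $g_{ij}$. Several positions can share the top score, so we track the variables $e^{-A_{ij}}$. Their increments share a common factor, which makes ties harmless (Appendix A).

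A competitor to the parent has score $\langle QB,NB\rangle_F$ for a matrix $N$ with $\|N\|_2\le\lambda$. If $Q$ is a multiple of the identity, $N$ lowers the score. Otherwise, $N$ can move the singular vectors of $B$ toward frequently queried tokens. The gain is at most the Kantorovich factor $(1+\kappa)/(2\sqrt\kappa)$, and the chain (2) attains it (Appendices B and C).

### 5.2 Stage 2: Bounding the Loss

A position that attends only to its cousins can receive nearly the largest possible second-layer weight while its parent has an unsuitable token. This happens with constant probability, and it biases the prediction by a constant (Appendix D).

## 6 Recovering from the Wrong Graph

The failure in Theorem 4 can be repaired by continuing to train the first layer.

**Algorithm 2.** With $\eta_1=1/\log^2T$ and $\eta_2=T^{-17}$, update simultaneously

$$A\leftarrow\operatorname{clip}_{[-2\log T,\;2\log T]}(A-\eta_1\nabla_AL),\qquad \beta\leftarrow\operatorname{clip}_{[1/T,\;\frac14\log T]}(\beta-\eta_2\partial_\beta L).$$

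**Theorem 5 (Recovery).** Use the strict mask, and suppose $|\mathcal R|\le\sqrt T$. Take any prior and query satisfying Assumption 1, and put $c=\gamma^{\Delta+1}/40$. Start Algorithm 2 from any $A$ in the clipping range and any $\beta\in[1/T,\frac18\log T]$. For large $T$, every iterate after $T^{18}$ steps satisfies

$$L-L^*\le T^{-c}.$$

If also $\|\pi^{-1}\|_2$ is almost surely bounded by a constant, these iterates satisfy

$$\mathbb E\sum_{i\notin\mathcal R}v_i\,\mathbf 1\big(s_{p(i)}=s_T,\ a_{i,p(i)}\ge c\big)\ge1-O(T^{-c/4}).$$

The second conclusion says that the output is read from positions whose true parent matches the query and receives substantial first-layer attention.

The mechanism differs from data processing. Consider the positions whose parent equals $s_T$. However the model weights them using earlier tokens, their own tokens still have conditional law $\pi(\cdot\mid s_T)$. Strengthening the true edges thus moves $f$ directly toward the target. The loss falls at a rate proportional to $\chi^2(\pi(\cdot\mid s_T)\,\|\,f)$, which is small only when the prediction is accurate. Appendix E gives the proof.

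The exponents in Theorem 5 are not optimized. The proof uses both the clipping and the slow second layer, and it does not show that every row of $A$ is corrected.

## Appendix A. Analyzing the Dynamics of Stage 1

### A.1 Notation and Gradient Computations

It is convenient to use the nonnegative excess loss

$$\mathcal E=L-L^*+\log(1+S\epsilon)=\mathbb E\,\mathrm{KL}\Big(\pi(\cdot\mid s_T)\,\Big\|\,\frac{f+\epsilon}{1+S\epsilon}\Big).$$

For large $T$, the divergence is always at most $\log T$. Define

$$r(u)=\frac{\pi(u\mid s_T)}{f(u)+\epsilon},\qquad \bar r=\sum_iv_ir(s_i)=\sum_uf(u)r(u)\le1,$$

$$h_{ij}=\mathbb E\big[v_i(r(s_i)-\bar r)\mathbf 1(s_j=s_T)\big],\qquad \bar h_i=\sum_ja_{ij}h_{ij}.$$

The chain rule gives

$$-\frac{\partial L}{\partial A_{ij}}=\beta a_{ij}(h_{ij}-\bar h_i),\qquad -\partial_\beta L=\sum_i\bar h_i. \tag{3}$$

Since $r\ge0$ and $\bar r\le1$, we have $|h_{ij}-\bar h_i|\le1$ and $|\partial_\beta L|\le1$.

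We also use the Doeblin decomposition $\pi=\gamma\mathbf 1\mu^\top+(1-\gamma)\pi'$, where $\pi'$ is stochastic and preserves $\mu$. It shows that $\lambda\le1-\gamma$. It also gives another way to generate the sequence: cut each edge independently with probability $\gamma$, start each new component from $\mu$, and use $\pi'$ on the remaining edges. Given $\pi$ and the cuts, the components are independent, and every token other than a resampled query has law $\mu$.

**Lemma 1.** Uniformly over $\mathcal G$, $A$, $0\le\beta\le1$ and visible pairs $(i,j)$,

$$|Th_{ij}-g_{ij}|\le O\big(\beta+(1-\gamma)^{d(i,T)}\big)+o(1).$$

*Proof.* Condition on $\pi$, and let $\hat\mu$ be the empirical law of the tokens. By the cutting construction, token indicators at distance $n$ have covariance at most $(1-\gamma)^n$. A ball of radius $n$ has at most $(\Delta+2)^n$ positions. Hence $\operatorname{Var}\hat\mu(u)\le(\Delta+2)^n/T+(1-\gamma)^n$ for every $n$, and $\mathbb E\|\hat\mu-\mu\|_1=o(1)$.

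Each token takes each value with conditional probability at least $\gamma$. By Azuma's inequality, $\min_u\hat\mu(u)\ge\gamma/2$ outside an event of exponentially small probability. That event is negligible because $r\le\sqrt T$.

On the remaining event, $Tv_i$ and $f(u)/\hat\mu(u)$ lie in $[e^{-\beta},e^\beta]$, and $\bar r=1-O(\epsilon)$. Therefore $Th_{ij}$ is within $O(\beta)+o(1)$ of

$$\mathbb E\Big[\Big(\frac{\pi(s_i\mid s_T)}{\mu(s_i)}-1\Big)\mathbf 1(s_j=s_T)\Big]. \tag{4}$$

This is bounded, which settles the case $i=T$.

For $i<T$, replace $s_T$ in (4) by an independent draw from $q_\pi$. Nothing changes if $T$ is a root. Otherwise, condition on cuts that separate $i$ from $T$, which have probability $1-(1-\gamma)^{d(i,T)}$. If $j$ is connected to $i$, then $s_T$ is already independent of $(s_i,s_j)$. If not, averaging over $s_i\sim\mu$ makes both expectations zero. The replacement thus costs $O((1-\gamma)^{d(i,T)})$.

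Finally, for a pair of type $(k,l)$ with $l\ge1$, conditioning on the common ancestor gives

$$\mathbb P(s_j=s,s_i=u\mid\pi)=\mu(s)\mu(u)+\sqrt{\mu(s)\mu(u)}\,[(B^\top)^kB^l]_{su}. \tag{5}$$

Since $\pi(u\mid s)/\mu(u)-1=B_{su}/\sqrt{\mu(s)\mu(u)}$, the expectation with an independent query is (1). For $j=i$ it is $\mathbb E\operatorname{tr}(QB)=g(0,0)$, and across trees it is zero. ∎

### A.2 Proof of Theorem 1

Choose $\bar\beta$ and $D$ so that the error in Lemma 1 is at most $\Gamma/4$ for large $T$. Fix a row with $n\le T$ visible positions, and drop the index $i$. We may assume that $C$ omits some visible position.

Put $G_j=Th_j$ and $\eta'=\eta\beta_0/T\le1/T$. The update is

$$A_j\leftarrow A_j+\eta'a_j(G_j-\bar G),\qquad \bar G=\sum_ja_jG_j.$$

At every step, the range of $G$ is at most a constant $M$. Also $G_j-G_{j'}\ge\Gamma/2$ whenever $j\in C$ and $j'\notin C$.

Let $Z=\sum_je^{A_j}$ and $y_j=e^{-A_j}$. The update preserves $\sum_jA_j=0$, so $Z\ge n$. Using $y_ja_j=1/Z$ and $|e^{-x}-1+x|\le x^2$ for $|x|\le1$, we get

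$$y_j\leftarrow y_j-\frac{\eta'}Z(G_j-\bar G+e_j),\qquad |e_j|\le\eta'M^2\le\Gamma/8.$$

Let $U$ be the sum of $\eta'/Z$ over all previous steps. For $j'\notin C$, comparison with any $j\in C$ gives $y_{j'}\ge y_{j'}-y_j\ge\Gamma U/4$. We also have $y_{j'}\ge1-2MU$. Together these imply $y_{j'}\ge c(1+U)$ for a constant $c>0$. Hence

$$\sum_{j'\notin C}a_{j'}\le\frac{n}{cZ(1+U)}.$$

Suppose the left side exceeds $1/T$. Then $1+U\le T/c$ and $1/Z\ge c(1+U)/T^2$. The next step therefore multiplies $1+U$ by at least $1+c\eta'/T^2$. Since $U$ is increasing, this can occur only $O(T^2\log T/\eta')$ times. Summing over at most $T$ rows proves the theorem. ∎

## Appendix B. Proof of Theorem 3

Fix $\pi$ with $B\ne0$, so that $g_\pi(0,1)=\|Q^{1/2}B\|_F^2>0$. For $(k,l)\ne(0,1)$ with $l\ge1$, put $N=(B^\top)^kB^{l-1}$. Then $\|N\|_2\le\lambda<1$ and $g_\pi(k,l)=\langle QB,NB\rangle_F$.

In each case below we obtain a positive gap that is uniform in $(k,l)$. All scores vanish when $B=0$, so averaging over $\pi$ finishes the proof.

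**Ancestors and normal chains.** If $k=0$ or $B$ is normal, then $NB=BN$. Thus

$$g_\pi(k,l)=\langle Q^{1/2}B,\,Q^{1/2}BN\rangle_F\le\lambda\, g_\pi(0,1).$$

**The Kantorovich condition.** Let $q_-$ and $q_+$ be the extreme entries of $q_\pi$. For a unit vector $u$, positivity of $(q_+I-Q)(Q-q_-I)$ gives

$$(q_++q_-)\,u^\top Qu\ge\|Qu\|^2+q_+q_-\ge2\sqrt{q_+q_-}\,\|Qu\|.$$

Take a spectral decomposition $BB^\top=\sum_m\sigma_m^2u_mu_m^\top$. Then

$$g_\pi(k,l)=\sum_m\sigma_m^2\,u_m^\top QNu_m\le\lambda\sum_m\sigma_m^2\|Qu_m\|\le\frac{\lambda(1+\kappa)}{2\sqrt\kappa}\,g_\pi(0,1).$$

**Imbalance below $3/2$.** By the first case we may assume $k\ge1$. For $x,y,z\ge0$ and $\omega\in[1,3/2]$,

$$\omega xyz\le(\omega-1)(x^2z+z^2y)+\big(\tfrac32-\omega\big)z^2x+\tfrac12y^2x. \tag{6}$$

Indeed, both sides are affine in $\omega$, and at each endpoint (6) is the AM–GM inequality.

Draw $t,s,u$ independently from $\mu$. Put $x=\pi(u\mid s)/\mu(u)$ and $z=\pi(s\mid t)/\mu(s)$. Let $y$ be the density at $(t,u)$, relative to $\mu\otimes\mu$, of a pair of type $(k-1,l)$. Each of $x,y,z$ averages to one over either of its arguments. By (5),

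$$\mathbb Ey^2\le1+\|B\|_F^2=\mathbb Ex^2=\mathbb Ez^2.$$

Consider query weights $\omega=\omega(s)\in[1,3/2]$ in place of $q_\pi$. The score of $(k,l)$ is $\mathbb E[\omega xyz]-\mathbb E\omega$, and that of the parent is $\mathbb E[\omega x^2]-\mathbb E\omega$. Averaging (6) yields

$$\mathbb E[\omega xyz]\le\mathbb E[(\omega-1)x^2]+\tfrac12\mathbb Ez^2+\tfrac12\mathbb Ey^2\le\mathbb E[\omega x^2].$$

So the parent scores at least as high for all such weights.

For a strict gap, write $q_\pi=c\mathbf 1+q'$ with $c=3q_--2q_+>0$. The vector $q'$ is zero or a positive multiple of a weight with values in $[1,3/2]$. Scores are linear in the weights, and the constant part contributes a gap of at least $c(1-\lambda)\|B\|_F^2$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Splitting States into Synonyms

**Lemma 2.** Let $\pi_0$ be a positive chain with stationary law $\nu$ and $B_0\ne0$, and let $\omega$ be a positive weight on its states. Suppose that a type is dominant when (1) is evaluated at $B_0$ and $Q=\operatorname{diag}(\omega)$. Then there is a standard prior for which the same type is dominant with natural queries. It has $g(0,0)=0$ and $\lambda=\|B_0\|_2$, and $\kappa$ can be made arbitrarily close to $\max\omega/\min\omega$.

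*Proof.* For a large integer $n$, split each state $x$ into $n_x=\lceil n\nu(x)/\omega(x)\rceil$ tokens. Give each of these tokens mass $\mu(s)=\nu(x)/n_x$, so that $n\mu(s)\to\omega(x)$.

Write $H(x,x')=\pi_0(x'\mid x)/\nu(x')-1$. For tokens $s,u$ belonging to states $x,x'$, define

$$\frac{\pi(u\mid s)}{\mu(u)}-1=\begin{cases}H(x,x')&x\ne x',\\[2pt] \frac{n_x}{n_x-1}H(x,x)&x=x',\ s\ne u,\\[2pt] 0&s=u.\end{cases}$$

In the block $(x,x')$, every row and every column of the right side averages to $H(x,x')$. Thus $\pi$ has row sums one and preserves $\mu$. It is positive for large $n$.

Decompose $\mathbb R^S$ orthogonally into the vectors that are constant on each state and the vectors of sum zero supported on a single state. Both $B$ and $Q=\operatorname{diag}(\mu)$ preserve this decomposition. On the first subspace, $B$ acts as $B_0$ and $nQ\to\operatorname{diag}(\omega)$. On the subspace for state $x$, $B$ acts as the scalar $-\nu(x)H(x,x)/(n_x-1)=O(1/n)$.

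Since $\operatorname{tr}Q=1$, the latter subspaces contribute $O(n^{-2})$ to any score with $l\ge1$. Hence $ng_\pi(k,l)$ converges to the weighted score of $\pi_0$, uniformly in $(k,l)$. Dominance is therefore preserved for large $n$, and the claims about $\lambda$ and $\kappa$ follow.

Let the prior be a uniformly random relabeling of $\pi$, which leaves all scores unchanged. Since $\pi(s\mid s)=\mu(s)$, we have $g(0,0)=0$ and $\operatorname{tr}\pi=1$. Every diagonal entry then has mean $1/S$, and by symmetry so does every other entry. The prior is standard. ∎

### C.2 Siblings

For the chain (2), $B=\phi\psi^\top$ with $\phi=\sqrt\nu\,\xi x_b$ and $\psi=\sqrt\nu\,\xi y_b$. Give class $b$ the weight $\omega_b$, and let $\zeta=\mathbb E[xy]\in(0,1)$, with expectations taken over $b$. For $k,l\ge1$,

$$g(0,l)=\zeta^{l-1}\,\mathbb E[\omega x^2]\,\mathbb E[y^2],\qquad g(k,l)=\zeta^{k+l-2}\,\mathbb E[x^2]\,\mathbb E[\omega xy]\,\mathbb E[y^2].$$

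The sibling type is therefore dominant whenever

$$\mathbb E[x^2]\,\mathbb E[\omega xy]>\mathbb E[\omega x^2]. \tag{7}$$

Take $\omega=(1,K)$ with $K$ slightly below $\kappa_0$.

*Part 1.* Here $K>2$. Choose $t$ with $1/(K-1)<t<1$. Let $x=(1,t)$ and $\mathbb P(b=1)=m$, and let $y$ be constant. At $y=1$, the left side of (7) minus the right side equals

$$m(1-t)\big((K-1)t-1\big)+O(m^2).$$

This is positive for small $m$, and it stays positive for $y$ slightly below one.

*Part 2.* Let $b$ be uniform, and set

$$x=\alpha(\sqrt K,1),\qquad y=\alpha(1,\sqrt K),\qquad \alpha^2=\frac{2\lambda_0}{1+K}.$$

Then $x_by_{b'}\le2\lambda_0K/(1+K)<1$. Also $\mathbb Ex^2=\mathbb Ey^2=\lambda_0$, so $\|B\|_2=\lambda_0$. The ratio of the two sides of (7) is $\lambda_0(1+K)/(2\sqrt K)>1$.

Lemma 2 completes both parts.

### C.3 Arbitrary Cousins

Let $V$ be a rooted tree consisting of two branches of lengths $k$ and $l$, with endpoints $\alpha$ and $\alpha'$ respectively. Let $P$ send the basis vector of each vertex to that of its parent, and that of the root to zero. Then

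$$\langle P^{k'}e_\alpha,\,P^{l'}e_{\alpha'}\rangle=\mathbf 1\big((k',l')=(k,l)\big). \tag{8}$$

Put $\sigma=1/(2|V|)$. For $0<\delta\le1$, let $M_0=\sigma P$ and $M_1=\sigma\delta\,e_\alpha e_{\alpha'}^\top$. On $\{\pm1\}^V\times\{0,1\}$ with uniform law $\nu$, define

$$\pi_0(\xi',b'\mid\xi,b)=\nu(\xi',b')\,(1+\xi^\top M_b\,\xi').$$

This chain is positive and preserves $\nu$. Give the two classes the weights $\omega=(1,\delta^{-2})$.

Let $F$ and $U$ be the matrices whose rows at $(\xi,b)$ are $\sqrt\nu\,\xi^\top$ and $\sqrt\nu\,\xi^\top M_b$. Then $B=UF^\top$ and $F^\top F=I$. Averaging over $\xi$ gives

$$M:=F^\top U=\tfrac12(M_0+M_1),\qquad U^\top U=\tfrac12(M_0^\top M_0+M_1^\top M_1),$$

$$F^\top QU=\tfrac\sigma2\big(P+\delta^{-1}e_\alpha e_{\alpha'}^\top\big),\qquad U^\top QU=\tfrac{\sigma^2}2\big(P^\top P+e_{\alpha'}e_{\alpha'}^\top\big).$$

For $k',l'\ge1$, the scores are

$$g(0,l')=\langle U^\top QU,\,M^{l'-1}\rangle_F,\qquad g(k',l')=\big\langle F^\top QU,\,(M^\top)^{k'-1}U^\top U\,M^{l'-1}\big\rangle_F.$$

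As $\delta\to0$, we obtain

$$\delta g(0,l')\to0,\qquad \delta g(k',l')\to2(\sigma/2)^{k'+l'+1}\langle P^{k'}e_\alpha,\,P^{l'}e_{\alpha'}\rangle.$$

The convergence is uniform in the type because $\|M\|_2\le1/2$. By (8), the type $(k,l)$ is dominant for small $\delta$. Lemma 2 proves Part 3. ∎

## Appendix D. Proof of Theorem 4

Let $(k,l)$ be the dominant type, and let $C_i$ be the set of earlier relatives of $i$ of this type. Then $|C_i|\le\Delta^k$ and $p(i)\notin C_i$.

We apply Theorem 1 twice. The first application uses the nonempty sets $C_i$. For the second, note that scores tend to zero with graph distance, so some subinterval of $(0,g(0,1))$ contains no score. The visible positions scoring above this subinterval include $p(i)$ and exclude $i$.

Call $i$ *regular* if it is neither a root nor one of the $O(1)$ excluded positions. After Stage 1, each regular $i$ has $a_{ii}\le1/T$. It also puts weight at least $1-1/T$ on $C_i$ if $C_i\ne\emptyset$.

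Fix $\pi$. Choose tokens $u,s,\sigma$ with $\pi(u\mid s)=\min_t\pi(u\mid t)<\pi(u\mid\sigma)$. Let $\sigma^*$ maximize $A^{(2)}_{s,\cdot}$, and define

$$w_i=\exp\Big(\sum_ja_{ij}\big(A^{(2)}_{s,s_j}-A^{(2)}_{s,\sigma^*}\big)\Big)\le1,\qquad X=\sum_iw_i\big(\mathbf 1(s_i=u)-\pi(u\mid s)\big).$$

Let $w_i'$ be $w_i$ with the term $j=i$ removed from the exponent. It depends only on earlier tokens, and $|w_i-w_i'|\le2/\sqrt T$ for regular $i$. Thus

$$\mathbb EX=\sum_{i\text{ regular}}\mathbb E\big[w_i'\big(\pi(u\mid s_{p(i)})-\pi(u\mid s)\big)\big]+O(\sqrt T).$$

Every summand is nonnegative. If $C_i\ne\emptyset$, then with probability at least $\gamma^{\Delta^k+1}$ we have $s_{p(i)}=\sigma$ and $s_j=\sigma^*$ for all $j\in C_i$. On this event $w_i'\ge e^{-2/\sqrt T}$. It follows that $\mathbb EX=\Omega(T)$.

When $s_T=s$, we have $|f(u)-\pi(u\mid s)|=|X|/\sum_iw_i\ge|X|/T$. This event has conditional probability at least $\gamma$ given $s_{1:T-1}$, and only one bounded term of $X$ depends on $s_T$. Therefore $\mathbb E\|f-\pi(\cdot\mid s_T)\|_1=\Omega(1)$, uniformly in $A^{(2)}$ and over the finite support of the prior.

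Pinsker's and Jensen's inequalities give $\mathcal E=\Omega(1)$. Since $L-L^*=\mathcal E-o(1)$, the theorem follows. ∎

## Appendix E. Proof of Theorem 5

Put $c_0=\gamma^{\Delta+1}$. Throughout this appendix, $0\le\beta\le\frac14\log T$.

### E.1 Concentration

Fix $\pi$ and a symbol $s$, and evaluate the model with query symbol $s$. Define

$$w_i=\exp\Big(\beta\sum_ja_{ij}\mathbf 1(s_j=s)\Big),\qquad \rho(\sigma)=\sum_{i\notin\mathcal R}v_i\mathbf 1(s_{p(i)}=\sigma),$$

where $v_i=w_i/\sum_jw_j$. For $i\notin\mathcal R$, let $w_i^-$ be $w_i$ with the term $j=p(i)$ removed from the exponent. All these weights lie in $[1,T^{1/4}]$. In particular, the roots have total $v$-mass at most $T^{-1/4}$.

For a position $j<T$, let $\theta_j$ be the conditional probability that $s_j=s$ given all other tokens. It depends only on the neighbors of $j$. The conditional law of $s_j$ is proportional to a product of at most $\Delta+1$ factors, each at least $\gamma$, and its normalizer is at most one. Hence $c_0\le\theta_j\le1-c_0$. Set

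$$Y_i=w_i^-\big(\mathbf 1(s_{p(i)}=s)-\theta_{p(i)}\big).$$

**Lemma 3.** With probability $1-O(T^{-1/6}\log T)$, for all $s,\sigma,u$,

$$\Big|\sum_{i\notin\mathcal R}v_i\mathbf 1(s_{p(i)}=\sigma,\,s_i=u)-\rho(\sigma)\pi(u\mid\sigma)\Big|\le T^{-1/6},\qquad \Big|\sum_{i\notin\mathcal R}Y_i\Big|\le T^{5/6}. \tag{9}$$

*Proof.* Under the strict mask, the terms $w_i\mathbf 1(s_{p(i)}=\sigma)(\mathbf 1(s_i=u)-\pi(u\mid\sigma))$ are martingale differences. Their sum has second moment at most $T^{3/2}$. Chebyshev's inequality and $\sum_iw_i\ge T$ give the first bound.

For the second, $Y_i$ has conditional mean zero given all tokens except $s_{p(i)}$. Therefore

$$|\mathbb EY_iY_m|\le e^\beta\operatorname{osc}_{p(i)}(Y_m),$$

where $\operatorname{osc}_j$ is the largest change caused by altering $s_j$. If $j$ is $p(m)$ or one of its neighbors, then $\operatorname{osc}_j(Y_m)\le2e^\beta$. For every other $j$, it is at most $\beta e^\beta a_{mj}$. Each $j$ has at most $\Delta$ children, so

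$$\mathbb E\Big(\sum_iY_i\Big)^2\le T\Delta e^{2\beta}(\beta+2\Delta+4)=O(T^{3/2}\log T).$$

Apply Chebyshev's inequality, and take a union bound over the symbols. ∎

Since (9) holds for all $s$ at once, we may take $s=s_T$. On this event,

$$f=\sum_\sigma\rho(\sigma)\pi(\cdot\mid\sigma)+O(T^{-1/6}), \tag{10}$$

so $f\ge\gamma/2$ entrywise. Moreover, $w_i\ge w_i^-$, with equality when $s_{p(i)}\ne s$. Consequently

$$\rho(s)\ge\frac{\sum_{i\notin\mathcal R}w_i^-\mathbf 1(s_{p(i)}=s)}{\sum_{i\notin\mathcal R}w_i^-+\sum_{i\in\mathcal R}w_i}\ge c_0-O(T^{-1/6}). \tag{11}$$

### E.2 The Gradient Along the True Edges

**Lemma 4.** For every $A$,

$$\sum_{i\notin\mathcal R}h_{i,p(i)}\ge c_0\,\mathcal E-O(T^{-1/6}\log^2T).$$

*Proof.* With $s=s_T$, the left side is the expectation of

$$X=\sum_{i\notin\mathcal R}v_i\mathbf 1(s_{p(i)}=s)\,(r(s_i)-\bar r).$$

We always have $X\ge-1$. On the event (9), $r\le2/\gamma$. Using $\bar r\le1$, we obtain

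$$X\ge\rho(s)\sum_u\pi(u\mid s)\,(r(u)-1)-O(T^{-1/6}).$$

Since $r-1\ge\log r$, the sum is at least the divergence defining $\mathcal E$, minus $\log(1+S\epsilon)$. That divergence lies in $[0,\log T]$. Now apply (11), take expectations, and use Lemma 3 for the exceptional event. ∎

Call a step of Algorithm 2 *settled* if no entry of $A$ moves by more than $\eta_1T^{-8}$.

**Lemma 5.** At a settled step, $-\partial_\beta L\ge c_0\mathcal E-T^{-1/7}$ for large $T$.

*Proof.* Fix a row, and put $b_j=a_{ij}(h_{ij}-\bar h_i)$. Then $\sum_jb_j=0$ and $|b_j|\le a_{ij}$. Let $R=2\log T$.

Every proposed move has size less than one, and $\beta\ge1/T$. By (3), a settled step therefore has $b_j\le T^{-7}$ whenever $A_{ij}\le R-1$, and $b_j\ge-T^{-7}$ whenever $A_{ij}\ge-R+1$.

We claim that $h_{ij}-\bar h_i\le T^{-2}$ for every visible $j$. If $A_{ij}\le R-1$, this follows from $a_{ij}\ge e^{-2R}/T=T^{-5}$.

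If $A_{ij}>R-1$, then $a_{ij}\ge1/(eT)$. Each $j'$ with $A_{ij'}<-R+1$ has $|b_{j'}|\le a_{ij'}\le e^2T^{-4}a_{ij}$. Since $b_j$ is at most the total size of the negative entries of $b$,

$$b_j\le T^{-6}+e^2T^{-3}a_{ij}.$$

Dividing by $a_{ij}$ proves the claim.

Apply the claim with $j=p(i)$. The roots contribute at least $-T^{-1/4}$ to $\sum_i\bar h_i$, so

$$-\partial_\beta L\ge\sum_{i\notin\mathcal R}h_{i,p(i)}-T^{-1}-T^{-1/4}.$$

Lemma 4 completes the proof. ∎

### E.3 Decreasing the Loss

We first bound the curvature. The loss is an average of the functions

$$\log\sum_ie^{\ell_i}-\log\sum_i\big(\mathbf 1(s_i=u)+\epsilon\big)e^{\ell_i}.$$

Along any curve, such a function has second derivative at most $\|\ell'\|_\infty^2+2\|\ell''\|_\infty$ in absolute value. Along a line of unit speed in $(A,\beta)$, the first two derivatives of $\sum_ja_{ij}\mathbf 1(s_j=s_T)$ have size at most one. Hence $|\ell_i'|\le1+\beta$ and $|\ell_i''|\le2+\beta$.

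The Hessian of $L$ thus has norm at most $5(1+\beta)^2\le1/\eta_1$. Since clipping is projection onto a box, every step satisfies

$$\mathcal E^+\le\mathcal E-\frac{\|A^+-A\|_F^2}{2\eta_1}-\frac{(\beta^+-\beta)^2}{2\eta_2}, \tag{12}$$

where $+$ denotes the next iterate.

Because $0\le\mathcal E\le\log T$, there are at most $2T^{16}\log^3T$ unsettled steps. Each moves $\beta$ by at most $\eta_2$, so together they move it by at most one.

Let $\delta=T^{-c}$. Consider a settled step with $\mathcal E>\delta$ at which the upper clip on $\beta$ is inactive. Lemma 5 gives $\beta^+-\beta\ge\eta_2c_0\mathcal E/2$. Then (12) gives

$$\mathcal E^+\le\mathcal E\exp\big(-c_0(\beta^+-\beta)/4\big).$$

As long as $\mathcal E>\delta$, these steps can therefore have raised $\beta$ by a total of at most

$$\frac4{c_0}\log\frac{\log T}\delta=\frac1{10}\log T+O(\log\log T).$$

Since $\frac18+\frac1{10}<\frac14$, induction shows that the upper clip stays inactive during this period.

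Each of these settled steps raises $\beta$ by at least $\eta_2c_0\delta/2$, so there are $O(T^{17+c}\log T)$ of them. Hence $\mathcal E\le\delta$ within $T^{18}$ steps, and by (12) this persists. As $L-L^*\le\mathcal E$, the first claim follows.

### E.4 The Learned Attention

Suppose that $\mathcal E\le T^{-c}$ and that $\|\pi^{-1}\|_2$ is bounded. Pinsker's inequality gives $\mathbb E\|f-\pi(\cdot\mid s_T)\|_1=O(T^{-c/2})$. Multiplying (10) by $\pi^{-1}$ yields

$$\mathbb E[1-\rho(s_T)]=O(T^{-c/2}). \tag{13}$$

On the event (9), the bounds $1-\theta_j\ge c_0$ and $w_i^-\ge w_ie^{-\beta a_{i,p(i)}}$ give

$$1-\rho(s_T)\ge\frac{\sum_{i\notin\mathcal R}w_i^-\mathbf 1(s_{p(i)}\ne s_T)}{\sum_iw_i}\ge c_0\sum_{i\notin\mathcal R}v_ie^{-\beta a_{i,p(i)}}-T^{-1/6}.$$

If $a_{i,p(i)}<c$, then $e^{-\beta a_{i,p(i)}}\ge T^{-c/4}$. By (13), such positions have expected total $v$-mass $O(T^{-c/4})$. Removing them from $\rho(s_T)$ proves the second claim. ∎
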